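# MONOTONE OPTIMAL POLICIES OF MARKOV CONTROL PROCESSES: A SHORT PROOF BY CONVEX MINORANTS

Claude

*Autonomous unpublished manuscript*

Flores-Hernández and Montes-de-Oca proved that a discounted Markov control process on real intervals has a monotone stationary optimal policy under convexity, monotonicity and superadditivity (or subadditivity) conditions on the model. In their theorem the cost is nonnegative, lower semicontinuous and inf-compact, the transition law is strongly continuous, and some policy has finite cost. Unbounded costs and noncompact control sets are allowed. This paper gives a short, self-contained proof under the same hypotheses. It rests on the greatest convex (or increasing convex) minorant of the optimal value function, and it needs no optimality equation, value iteration, measurable selection theorem or lattice theory. The accompanying results on monotone minimizers are also proved, one of them with an added hypothesis without which it fails for vector controls.

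*Keywords:* Markov control process, total discounted cost, monotone optimal policy, monotone minimizer, convex minorant

*AMS Subject Classification:* 90C40, 93E20

## 1. INTRODUCTION

Let $X$ and $A$ be real intervals, and consider a discounted Markov control process (MCP) with state space $X$, control set $A$, optimal value function $V^*$ and dynamic programming operator $T$. The main result of Flores-Hernández and Montes-de-Oca ([4], Theorems 4.1 and 4.2) gives four conditions on the model, each of which, together with standing regularity and convexity assumptions, yields a monotone stationary optimal policy. It is restated in full in Section 4.

The proof in [4] draws on several earlier results. The optimality equation is taken from [5], where it is obtained through value iteration, an interchange of limits and minima, and measurable selection. The convexity and monotonicity of $V^*$ are taken from [2]. Minimizers are then handled with Rieder's selection theorem [9] and Topkis' lattice theory [13].

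None of these results is used here. Let $W$ be the greatest convex function below $V^*$ (the greatest increasing convex one, for the nonlinear models). Then $TW$ is another function of the same kind below $V^*$, and hence

$$TW\le W\le V^*. \tag{1}$$

The convexity of $W$ makes the greatest minimizer in $TW$ monotone, and therefore measurable. By (1), the resulting policy costs at most $W$, so it is optimal. The optimality equation, and the convexity and measurability of $V^*$, are by-products.

The ingredients have antecedents. Alvarez, Lasry and Lions [1] prove convexity of viscosity solutions by showing that the convex envelope is a supersolution, and (1) is a discrete-time counterpart of that idea. The maximality argument resembles the proof of Tarski's fixed point theorem [12]. For order-theoretic fixed points in dynamic programming, see Kamihigashi [6] and Sargent and Stachurski [10]. The bound on the cost of a policy by a nonnegative supersolution is classical in negative dynamic programming (see Strauch [11]). The exchange argument for minimizers, and the preservation of superadditivity by convex functions, are found in Topkis [13]. The contribution of this paper is the use of (1) to replace both the existence theory and the structural theory on which [4] relies.

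The closest methods work with a class of functions preserved by $T$, as in Kreps and Porteus [7]. Light [8] gives a short treatment of this kind that includes monotone policies. It applies Banach's theorem to bounded functions, and so it does not cover [4]: an inf-compact cost on a noncompact control set is necessarily unbounded. The sequel [3] to [4] concerns a different class of models, whose transitions do not depend on the state.

Section 2 fixes the terminology. Section 3 deals with the static minimization results of [4]. The main theorems are stated in Section 4 and illustrated in Section 5. Their entire proof is in Section 6, which does not depend on Sections 3 and 5. Sections 7 and 8 contain a remark on the average cost and the conclusions.

## 2. PRELIMINARIES

### 2.1. Terminology

The words *increasing* and *decreasing* are meant in the weak sense. Euclidean spaces carry the componentwise order $\preceq$, with componentwise minimum $\wedge$ and maximum $\vee$.

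Fix $X\subset\mathbb R^n$, $A\subset\mathbb R^m$ and nonempty sets $A(x)\subset A$, $x\in X$, and put $\mathbb K=\{(x,a):x\in X,\ a\in A(x)\}$. The map $x\to A(x)$ is *descending* if

$$a\vee b\in A(x)\ \text{ and }\ a\wedge b\in A(y)\qquad\text{whenever } x\preceq y,\ a\in A(x),\ b\in A(y).$$

It is *ascending* if this holds with $\wedge$ and $\vee$ interchanged.

A function $G$ on $\mathbb K$ is *superadditive* if

$$G(x,b)+G(y,a)\le G(x,a)+G(y,b) \tag{2}$$

for $x\preceq y$ and $a\preceq b$ with $a,b\in A(x)\cap A(y)$. It is *subadditive* if the reverse inequality holds. The function $G(x,\cdot)$ is *submodular* if $G(x,a\vee b)+G(x,a\wedge b)\le G(x,a)+G(x,b)$ for all $a,b\in A(x)$.

Finally, $G$ is *inf-compact* if the sets $\{a\in A(x):G(x,a)\le r\}$ are compact for all $x\in X$ and $r\in\mathbb R$. If, in addition, $\inf G(x,\cdot)$ is finite, then the set $A^*(x)$ of minimizers of $G(x,\cdot)$ is nonempty and compact. Indeed, it is the intersection of these nested nonempty compact sets over $r>\inf G(x,\cdot)$.

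### 2.2. Markov control processes

Let $X$, $A$ and $\mathbb K$ be Borel, and let $c:\mathbb K\to[0,\infty)$ be a measurable cost. The state evolves according to

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots, \tag{3}$$

where $F:\mathbb K\times S\to X$ is measurable and the $\xi_t$ are independent copies of a random variable $\xi$ with values in a Borel set $S\subset\mathbb R$. Thus the transition law $Q(\cdot|x,a)$ is the distribution of $F(x,a,\xi)$.

A *policy* $\pi=\{\pi_t\}$ is a sequence of stochastic kernels, where $\pi_t$ chooses $a_t\in A(x_t)$ given the history $(x_0,a_0,\dots,x_t)$. A Borel function $f$ with $f(x)\in A(x)$ defines the *stationary policy* $a_t=f(x_t)$. For a fixed $\alpha\in(0,1)$, set

$$V(\pi,x)=\mathrm E_x^\pi\sum_{t=0}^\infty\alpha^tc(x_t,a_t),\qquad V^*(x)=\inf_\pi V(\pi,x). \tag{4}$$

A policy $\pi$ is *optimal* if $V(\pi,\cdot)=V^*$.

For $(x,a)\in\mathbb K$, let $\pi^{x,a}$ be the continuation of $\pi$, that is, the policy given by $\pi_t^{x,a}(\cdot|h)=\pi_{t+1}(\cdot|x,a,h)$ for each history $h$. The expectation of each term in (4) is an iterated integral of a nonnegative measurable function. Separating the two outer integrals and summing by monotone convergence gives

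$$V(\pi,x)=\int_{A(x)}\Big[c(x,a)+\alpha\int_XV(\pi^{x,a},z)\,Q(\mathrm dz|x,a)\Big]\pi_0(\mathrm da|x). \tag{5}$$

This identity concerns a single policy and involves no optimization.

## 3. MONOTONE MINIMIZERS

In this section $G:\mathbb K\to\mathbb R$ is bounded below and inf-compact, and $A(y)\subset A(x)$ whenever $x\preceq y$.

### 3.1. Decreasing minimizers

**Theorem 3.1.** ([4], Theorem 3.1 and Remark 3.1) Let $x\to A(x)$ be descending, $G$ superadditive, and each $G(x,\cdot)$ submodular. Then $A^*(x)$ has a greatest element $f(x)$ and a least element $f'(x)$, and both $f$ and $f'$ are decreasing.

Proof. Choose $f(x)$ and $f'(x)$ in the compact set $A^*(x)$ with the largest and the smallest sum of coordinates, respectively. For $x\preceq y$, $a\in A^*(x)$ and $b\in A^*(y)$, submodularity and superadditivity give, as in [13] and [4],

$$0\le G(x,a\vee b)-G(x,a)\le G(x,b)-G(x,a\wedge b)\le G(y,b)-G(y,a\wedge b)\le0.$$

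Hence $a\vee b\in A^*(x)$ and $a\wedge b\in A^*(y)$. Taking $a=f(x)$ forces $b\preceq f(x)$, and taking $b=f'(y)$ forces $f'(y)\preceq a$. For $y=x$ this shows that $f(x)$ is greatest and $f'(x)$ is least. For general $y$ it gives the monotonicity. □

### 3.2. Increasing minimizers

**Theorem 3.2.** Let $x\to A(x)$ be ascending, $G$ subadditive, and each $G(x,\cdot)$ submodular (this is automatic if $m=1$). Then the greatest and least elements of $A^*(x)$ exist and increase with $x$.

Proof. Apply Theorem 3.1 to $G(x,-a)$, with the control sets $-A(x)$. □

**Remark 3.1.** Theorem 3.2 of [4] assumes that $A$ and $\mathbb K$ are lattices, but not that $G(x,\cdot)$ is submodular. In that form it fails for $m=2$. Take $X=\mathbb R$, $A=A(x)=\mathbb R^2$ and

$$G(x,a)=(a_1-x)^2+(a_1+a_2)^2.$$

This function is continuous, nonnegative and inf-compact. It is subadditive, because $G(y,a)-G(x,a)=y^2-x^2-2(y-x)a_1$ decreases in $a$ when $x\le y$. Yet its only minimizer, $(x,-x)$, is not increasing. The main theorems of [4] have $m=1$ and are unaffected.

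## 4. MONOTONE OPTIMAL POLICIES OF DISCOUNTED MCPs

### 4.1. Assumptions and conditions

The following hypotheses are those of [4].

**Assumption 4.1.**

a) $c$ is nonnegative, lower semicontinuous (l.s.c.) and inf-compact.

b) $Q$ is strongly continuous: $\int u(z)Q(\mathrm dz|\cdot,\cdot)$ is continuous on $\mathbb K$ for each bounded measurable $u$.

c) Some policy has finite cost from every initial state.

**Assumption 4.2.**

a) $X$ and $A$ are real intervals.

b) $\mathbb K$ is convex, and $A(y)\subset A(x)$ whenever $x\le y$.

c) $c$ is convex.

**Condition 1. (C1)** $F(x,a,s)=\gamma x+\delta a+s$ with $\gamma,\delta>0$, the map $x\to A(x)$ is descending, and $c$ is superadditive.

**Condition 2. (C2)** $F(x,a,s)=\gamma x+\delta a+s$ with $\gamma>0>\delta$, the map $x\to A(x)$ is ascending, $c$ is subadditive, and $\mathbb K$ is a lattice (that is, closed under $\wedge$ and $\vee$).

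**Condition 3. (C3)** The map $x\to A(x)$ is descending, and $c$ is superadditive and increasing in $x$. Each $F(\cdot,\cdot,s)$ is convex, superadditive, increasing in $x$ and increasing in $a$.

**Condition 4. (C4)** The map $x\to A(x)$ is ascending, $c$ is subadditive and increasing in $x$, and $\mathbb K$ is a lattice. Each $F(\cdot,\cdot,s)$ is convex, subadditive, increasing in $x$ and decreasing in $a$.

### 4.2. Main results

**Theorem 4.1.** Under Assumptions 4.1 and 4.2 and either C1 or C3, some decreasing stationary policy is optimal.

**Theorem 4.2.** Under Assumptions 4.1 and 4.2 and either C2 or C4, some increasing stationary policy is optimal.

**Remark 4.1.** The proof gives slightly more. The hypothesis that $\mathbb K$ is a lattice is never used. Assumption 4.1 b can be dropped if $X$ is open and $F$ is continuous in $a$ (see Remark 6.1).

## 5. EXAMPLES

The two models below appear in [4] with disturbances that have a continuous density. By Remark 4.1, no density is needed.

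**Example 5.1.** An inventory/production system. Let $X=\mathbb R$, $A=A(x)=[0,\infty)$ and $x_{t+1}=x_t+a_t-\xi_t$, where $\xi\ge0$ has finite mean. Let

$$c(x,a)=\beta a+L(x+a),\qquad L(z)=\mathrm E\big[\hat h(z-\xi)^++\hat p(\xi-z)^+\big],$$

with $\beta,\hat h,\hat p\ge0$ and $\beta+\hat h>0$. Since $L$ is finite and convex, $c$ is continuous, convex and superadditive (see (7) below). It is inf-compact because it tends to infinity with $a$. If nothing is ever ordered, the expected cost at time $t$ is at most $(\hat h+\hat p)(|x|+(t+1)\mathrm E\xi)$, so Assumption 4.1 c holds. Condition C1 holds with the disturbance $-\xi$. Hence there is a decreasing optimal policy.

**Example 5.2.** The linear regulator. Let $X=A=A(x)=\mathbb R$, $x_{t+1}=\gamma x_t+\delta a_t+\xi_t$ and $c(x,a)=qx^2+ra^2$, where $\gamma,q,r>0$, $\delta\ne0$ and $\mathrm E\xi^2<\infty$. The cost is continuous, convex, inf-compact, and both superadditive and subadditive. The policy $a=-\gamma x/\delta$ gives $x_{t+1}=\xi_t$, so its cost is finite. Hence there is an optimal policy that is decreasing if $\delta>0$ and increasing if $\delta<0$.

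## 6. PROOFS OF THEOREMS 4.1 AND 4.2

Let Assumptions 4.1 and 4.2 hold, and fix one of the conditions C1 and C3. Under C1, let $\mathcal C$ be the class of convex functions $v:X\to[0,\infty)$. Under C3, let it be the class of increasing convex ones. These functions are Borel, being continuous in the interior of $X$. For $v\in\mathcal C$ define, with values in $[0,\infty]$,

$$G_v(x,a)=c(x,a)+\alpha\,\mathrm E\,v(F(x,a,\xi)),\qquad Tv(x)=\inf_{a\in A(x)}G_v(x,a). \tag{6}$$

**Lemma 6.1.** There is $W\in\mathcal C$ with $TW\le W\le V^*$.

Proof. Let $W$ be the pointwise supremum of the family $\{v\in\mathcal C:v\le V^*\}$, which contains $0$. Suprema preserve convexity and monotonicity, and $V^*$ is finite, so $W$ is the greatest member of this family. It suffices to show that $TW$ is a member too.

In (5) one has $V(\pi^{x,a},z)\ge V^*(z)\ge W(z)$, so the bracket is at least $G_W(x,a)\ge TW(x)$. Since $\pi$ is arbitrary, $TW\le V^*<\infty$.

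Each $W(F(\cdot,\cdot,s))$ is convex: under C1 because $F$ is affine, and under C3 because $F$ is convex and $W$ is increasing. Thus $G_W$ is convex on the convex set $\mathbb K$, and so its infimum $TW$ over the second variable is convex. Under C3, moreover, $G_W(x,a)\le G_W(y,a)$ for $x\le y$ and $a\in A(y)\subset A(x)$, so $TW$ is increasing. Hence $TW\in\mathcal C$. □

**Lemma 6.2.** If $v\in\mathcal C$ and $Tv$ is finite, then each $G_v(x,\cdot)$ has a greatest minimizer $f(x)$, and $f$ is decreasing.

Proof. By strong continuity, $a\mapsto\mathrm E\,v(F(x,a,\xi))$ is the supremum of the continuous functions $\int\min(v,k)\,\mathrm dQ(\cdot|x,a)$, $k=1,2,\dots$. So $G_v(x,\cdot)$ is l.s.c., and its sublevel sets are closed subsets of the compact sublevel sets of $c(x,\cdot)$. Its minimizers therefore form a nonempty compact subset of $\mathbb R$, and $f(x)$ exists.

Suppose that $x<y$ and $a:=f(x)<b:=f(y)$. Since $x\to A(x)$ is descending, $b\in A(x)$ and $a\in A(y)$. Fix $s\in S$ and put

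$$p=F(x,a,s),\qquad z=F(x,b,s),\qquad z'=F(y,a,s),\qquad q=F(y,b,s).$$

Then $z,z'\in[p,q]$ and $z+z'\le p+q$, with equality under C1. Let $\ell$ be the affine function that agrees with $v$ at $p$ and $q$ (constant if $p=q$). It dominates $v$ on $[p,q]$, and under C3 it is increasing. In both cases,

$$v(z)+v(z')\le\ell(z)+\ell(z')\le\ell(p)+\ell(q)=v(p)+v(q). \tag{7}$$

Take expectations, multiply by $\alpha$, and add (2) for $c$. This gives

$$G_v(x,b)+G_v(y,a)\le G_v(x,a)+G_v(y,b)=Tv(x)+Tv(y)<\infty.$$

But $G_v(y,a)\ge Tv(y)$, and $G_v(x,b)>Tv(x)$ because $b>f(x)$. This is a contradiction. □

Proof of Theorem 4.1. Take $W$ from Lemma 6.1, and $f$ from Lemma 6.2 with $v=W$. Being monotone, $f$ is Borel, so it is a stationary policy. It satisfies

$$W(x)\ge TW(x)=c(x,f(x))+\alpha\int W(z)\,Q(\mathrm dz|x,f(x)),\qquad x\in X.$$

Iterating this inequality and using $W\ge0$ yields

$$W(x)\ge\mathrm E_x^f\Big[\sum_{t=0}^{N-1}\alpha^tc(x_t,a_t)+\alpha^NW(x_N)\Big]\ge\mathrm E_x^f\sum_{t=0}^{N-1}\alpha^tc(x_t,a_t).$$

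Letting $N\to\infty$ gives $V(f,x)\le W(x)\le V^*(x)$. Hence $f$ is optimal. □

Proof of Theorem 4.2. Replace $A$, $A(x)$, $c(x,a)$ and $F(x,a,s)$ by $-A$, $-A(x)$, $c(x,-a)$ and $F(x,-a,s)$. This relabelling of the controls preserves Assumptions 4.1 and 4.2, and it turns C2 into C1 and C4 into C3. If $f$ is a decreasing optimal policy for the new model, then $-f$ is an increasing optimal policy for the original one. □

**Remark 6.1.**

a) Strong continuity served only to make $a\mapsto\mathrm E\,v(F(x,a,\xi))$ l.s.c. If $X$ is open, every $v\in\mathcal C$ is continuous. If also $F$ is continuous in $a$, Fatou's lemma gives the same conclusion. This justifies Remark 4.1.

b) The proof shows that $V^*=V(f,\cdot)=W\in\mathcal C$. Identity (5) with $\pi=f$ then becomes the optimality equation $V^*=TV^*$.

## 7. REMARKS ON AVERAGE MCPs

Lemma 6.2 also applies in the vanishing discount setting of [4], Section 7. Let the hypotheses of Theorem 4.1 hold for discount factors $\alpha_k\uparrow1$, with optimal value functions $V_k^*$. Suppose that, for some state $\bar x$, the limit $h=\lim_k(V_k^*-V_k^*(\bar x))$ exists and is finite and bounded below. Suppose also that the optimal average cost is a finite constant $\rho^*$, and that

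$$\rho^*+h(x)=\inf_{a\in A(x)}\Big[c(x,a)+\int h(z)\,Q(\mathrm dz|x,a)\Big],\qquad x\in X. \tag{8}$$

These properties are assumed here; see [5], Chapter 5, for this approach.

By Remark 6.1 b, $h-\inf h\in\mathcal C$. The proof of Lemma 6.2 is valid for $\alpha=1$, so a decreasing function $f$ attains the infimum in (8). Iterating (8) gives

$$\mathrm E_x^f\sum_{t=0}^{N-1}c(x_t,a_t)\le N\rho^*+h(x)-\inf h,$$

and hence $f$ is average optimal. Under C2 or C4, reflecting the controls gives an increasing average optimal policy.

## 8. CONCLUSIONS

Theorems 4.1 and 4.2 of [4] have been proved under their original hypotheses, with optimality among all randomized, history-dependent policies. The maximality of a convex minorant takes the place of value iteration and of a separate study of $V^*$. Monotonicity takes the place of measurable selection. What remains is the chord inequality (7), compactness on the real line, and monotone convergence.
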